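\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Condensed block-Kronecker forms and the existence of structured companion $\ell$-ifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Structured matrix polynomials of even degree have no structure-preserving companion pencils. We determine which degrees can be reached instead. For the symmetric, Hermitian, alternating and palindromic structures and their skew variants, in characteristic not two, we find all triples $(n,d,\ell)$ for which one polynomial formula gives a strong $\ell$-ification of every $n\times n$ matrix polynomial of grade $d$ over the algebraic closure, and preserves the structure. Besides divisibility and parity conditions, there is exactly one further obstruction, and it affects only the symmetric structure. The main tool is a new family, the condensed block Kronecker forms. It contains structured companion $\ell$-ifications whose blocks are multiples of the identity or of single coefficients, whenever $\ell$ is even and $d/\ell\geq 8$ is even. It also contains explicit structured quadratifications for every grade $d\geq 8$ divisible by four. In both cases the three skew structures defined by transposition require $n$ even and a constant skew-symmetric block. No coefficient has to be nonsingular, and singular polynomials are allowed. For this family we also give recovery rules for eigenvectors, minimal bases and minimal indices and, over $\mathbb R$ and $\mathbb C$, a global structured backward error bound.
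\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\FF$ be a field of characteristic different from two, and let
\begin{equation}\label{eq:poly}
P(\lambda)=\sum_{j=0}^d P_j\lambda^j,\qquad P_0,\dots,P_d\in\FF^{n\times n},
\end{equation}
be a matrix polynomial of grade $d$, so that any coefficient may vanish. Let $\star$ denote the transpose $T$ or, if $\FF=\mathbb C$, the conjugate transpose $*$, and let $\sigma=\pm1$. This paper concerns the following structures:
\begin{itemize}
\item $\star$-symmetric and $\star$-skew-symmetric: $P_j^\star=\sigma P_j$;
\item $\star$-even and $\star$-odd, also called alternating: $P_j^\star=\sigma(-1)^jP_j$;
\item $\star$-palindromic and $\star$-anti-palindromic: $P_j^\star=\sigma P_{d-j}$.
\end{itemize}
The three structures with $\star=T$ and $\sigma=-1$ are said to be of \emph{skew type}. Each structure forces symmetries on the eigenstructure, and a reduction of $P(\lambda)$ to lower degree should keep them \cite{MMMM}.

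Fa\ss bender, P\'erez and Shayanfar \cite{FPS} used the block minimal bases pencils of \cite{DLPV} to linearize symmetric and skew-symmetric polynomials. In odd degree their pencils are valid for every $P(\lambda)$, regular or singular. The other structures and the backward errors are treated in \cite{DPVback}. In even degree, the modified pencils of \cite{FPS} need $P_d$ or $P_0$ to be nonsingular. Some restriction is unavoidable, because structured companion pencils of even grade do not exist \cite[Theorems 7.20 and 7.21]{DDM}.

This has led to the search for structured \emph{strong $\ell$-ifications}, in which the pencil is replaced by a polynomial of grade $\ell$, preferably a quadratic. Without structure, a general construction is available whenever $\ell$ divides $nd$ \cite{DDV,DPV}. With structure, the most general result we know is due to De Ter\'an, Hernando and P\'erez \cite{DHP}, who cover the case where $r=d/\ell$ is an odd integer. For $\ell=2$ this leaves out every grade divisible by four. For even $r$, they ask two questions.
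\begin{itemize}
\item[(Q1)] Are there structured \emph{generalized companion} $\ell$-ifications, whose blocks are polynomials in $P_0,\dots,P_d$?
\item[(Q2)] Are there structured \emph{companion} $\ell$-ifications, whose blocks are scalar multiples of $I_n$ or of one $P_j$?
\end{itemize}
They observe that the construction of Huang, Lin and Su \cite{HLS} answers (Q1) positively for palindromic polynomials and $\ell=2$. They also prove that the answer to (Q2) is negative for $d=4$, $\ell=2$.

We solve the existence problem for all sizes, grades and structures. Call \emph{structured template} any formula, polynomial in the entries of $P$, that always gives a strong $\ell$-ification over the algebraic closure of $\FF$ and preserves the structure. Our main result, Theorem \ref{thm:main}, states that for $1\leq\ell<d$ such a formula exists if and only if
\begin{itemize}
\item $N=nd/\ell$ is an integer and $d-\ell$ is even;
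\item $N-n$ is even, when the structure is of skew type;
\item $N\neq n+1$, when the structure is $T$-symmetric.
\end{itemize}
We also obtain the following results.
\begin{itemize}
\item[(i)] For block formulas independent of $n$, (Q1) is answered for every even $r$, and (Q2) for every even $r\notin\{4,6\}$. In particular, the negative result for quartics does not persist. Outside the skew type, structured companion $\ell$-ifications exist for all even $\ell$ and all even $r\geq8$ (Corollary \ref{cor:uniform}).
\item[(ii)] Every grade $d\geq8$ divisible by four has an explicit structured quadratification that involves no products or inverses of coefficients. For the skew type $n$ must be even (Theorem \ref{thm:explicit}).
\item[(iii)] Eigenvectors and minimal bases of $P$ are blocks of those of the explicit forms, and the minimal indices are shifted by $(d-\ell)/2$ (Theorem \ref{thm:recovery}).
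\item[(iv)] Over $\mathbb R$ or $\mathbb C$, a small structured perturbation of one of the explicit forms is a strong $\ell$-ification of a nearby structured polynomial. The bound is polynomial in $r$ and independent of $n$ (Theorem \ref{thm:backward}). It also covers the block Kronecker $\ell$-ifications with odd $r$.
\end{itemize}

A structured block Kronecker form has two borders of equal size, and hence an odd number of block rows. To reach an even number, we build a larger matrix in which one block row has half the usual degree and has a constant diagonal block, and then we eliminate that block. The use of a constant pivot is borrowed from the modified pencils of \cite[Section 5]{FPS}. There the pivot is $-P_d$, which is why $P_d$ must be nonsingular. Here it can be the identity.

Section \ref{sec:basic} collects the background. Section \ref{sec:condensed} introduces the elimination just described, and Section \ref{sec:kronecker} applies it to monomial bases. The existence theorem is proved in Section \ref{sec:existence}. Sections \ref{sec:recovery} and \ref{sec:backward} deal with recovery and backward errors, and Section \ref{sec:conclusions} records what remains open.

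\section{Notation, definitions, and auxiliary results}\label{sec:basic}

We identify \eqref{eq:poly} with the matrix form $P(x,y)=\sum_jP_jx^jy^{d-j}$ of degree $d$, and we write $\PP_{n,d}$ for the space of these forms. Let $\tau(x,y)$ be $(x,y)$, $(-x,y)$ or $(y,x)$, according to the three items at the beginning of Section \ref{sec:intro}. We set
\[
A^\dagger(x,y):=A^\star(\tau(x,y)),
\]
where $\star$ acts on the coefficients only. Then $(AB)^\dagger=B^\dagger A^\dagger$ and $A^{\dagger\dagger}=A$. A matrix $A$ is \emph{structured} if $A^\dagger=\sigma A$.

A form $Q\in\PP_{N,\ell}$ is a \emph{strong $\ell$-ification} of $P\in\PP_{n,d}$ if $Q$ and $\diag(I_{N-n},P)$ are unimodularly equivalent after each of the substitutions $(x,y)=(\lambda,1)$ and $(x,y)=(1,\lambda)$. Equivalently, $P$ and $Q$ have the same nullity and the same elementary divisors at every point of the projective line \cite[Theorem 4.1]{DDM}.

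\begin{definition}\label{def:template}
A \emph{structured template of degree $\ell$} for $\PP_{n,d}$ is a map $P\mapsto Q(P)\in\PP_{N,\ell}$, given by polynomials over $\FF$ in the entries of $P_0,\dots,P_d$, with the following property. For every $P$ with coefficients in the algebraic closure $\overline\FF$, the form $Q(P)$ is a strong $\ell$-ification of $P$, and it is structured if $P$ is.

A \emph{structured generalized companion $\ell$-ification} is a block formula that is a structured template for every $n$, and in which the $n\times n$ blocks of the coefficients are noncommutative polynomials in $P_0,\dots,P_d$. It is a \emph{structured companion $\ell$-ification} if each block is $\alpha I_n$ or $\alpha P_j$ with $\alpha\in\FF$.
\end{definition}

The last two notions are those of \cite[Definitions 2.2 and 2.3]{DHP}, read as formulas that hold for every size and after extension of the field.

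A matrix over $\FF[x,y]$ has \emph{full rank everywhere} if it has full rank at each nonzero point of $\overline\FF^{\,2}$. The rows of a matrix polynomial are a minimal basis exactly when the matrix obtained by homogenizing each row to its own degree has full row rank everywhere \cite{Forney}. We need two known results.

\begin{theorem}[{\cite[Theorem 6.1]{DDMV}}]\label{thm:zigzag}
Let $\eta_1,\dots,\eta_s$ and $\epsilon_1,\dots,\epsilon_n$ be positive integers with equal sums. There are matrices $K$ of size $s\times(n+s)$ and $V$ of size $(n+s)\times n$, both of full rank everywhere, such that $KV=0$, the $i$th row of $K$ is a form of degree $\eta_i$, and the $j$th column of $V$ is a form of degree $\epsilon_j$.
\end{theorem}

\begin{theorem}[Index Sum Theorem \cite{DDM}]\label{thm:index}
For a matrix polynomial of grade $\ell$ and normal rank $\rho$, the degrees of the finite and infinite elementary divisors, together with the left and right minimal indices, add up to $\ell\rho$.
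\end{theorem}

The following elementary fact is used several times.

\begin{lemma}\label{lem:division}
Let $A$ have full column rank everywhere, and let its $i$th row be a form of degree $a_i$. Suppose that $f=Ag$, where $g$ is a vector over $\FF(x,y)$ and each $f_i$ is a form of degree $a_i+j$. Then $g$ is a form of degree $j$, and it is zero if $j<0$.
\end{lemma}
\begin{proof}
By Cramer's rule, the product of $g$ with any maximal minor of $A$ is polynomial. These minors have no common factor, so $g$ is polynomial. Since $A$ is injective, the homogeneous components of $g$ of degree other than $j$ vanish.
\end{proof}

\section{Condensed minimal bases forms}\label{sec:condensed}

In this section $\ell<d$ and $d-\ell$ is even. From now on we write
\[
k:=(d-\ell)/2,\qquad m:=\ell/2 .
\]

\begin{definition}\label{def:pair}
Let $t\geq0$, with $t=0$ if $\ell$ is odd. A \emph{dual pair with $t$ pivots} consists of matrices
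\[
K=\begin{bmatrix}K_1&K_2\end{bmatrix},\qquad V=\begin{bmatrix}V_1\\V_2\end{bmatrix}
\]
of sizes $a\times(n+a)$ and $(n+a)\times n$, both of full rank everywhere, with $KV=0$ and $a\ell-tm=nk$. Here $K_2$ has $t$ columns, $V_2$ has $t$ rows, and $K_1,K_2,V_1,V_2$ are forms of degrees $\ell,m,k,k+m$, respectively.
\end{definition}

\begin{definition}\label{def:condensed}
Given such a pair, consider
\begin{equation}\label{eq:hat}
M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&\Sigma\end{bmatrix},\qquad
\widehat Q=\left[\begin{array}{c|c}M&K^\dagger\\\hline \sigma K&0\end{array}\right],
\end{equation}
where $M_{11}$ has degree $\ell$, the blocks $M_{12},M_{21}$ have degree $m$, and $\Sigma\in\FF^{t\times t}$ is nonsingular. The associated \emph{condensed minimal bases form} is the Schur complement of $\Sigma$ in $\widehat Q$, namely
\begin{equation}\label{eq:condensed}
Q=\begin{bmatrix}M_{11}&K_1^\dagger\\\sigma K_1&0\end{bmatrix}
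-\begin{bmatrix}M_{12}\\\sigma K_2\end{bmatrix}\Sigma^{-1}\begin{bmatrix}M_{21}&K_2^\dagger\end{bmatrix}.
\end{equation}
\end{definition}

Every entry of $Q$ is a form of degree $\ell$, and the size of $Q$ is $n+2a-t=nd/\ell$. For $t=0$ these are block minimal bases polynomials as in \cite{DPV,DHP}. The reduction of $\widehat Q$ in the next proof follows \cite{DLPV,DPV}.

\begin{theorem}\label{thm:condensed}
The form \eqref{eq:condensed} is a strong $\ell$-ification of $P:=V^\dagger MV\in\PP_{n,d}$. If $M$ is structured, then so is $Q$.
\end{theorem}
\begin{proof}
Substitute $(\lambda,1)$ or $(1,\lambda)$ for $(x,y)$. Then $K$ has a polynomial right inverse $W_1$, and the columns of $V$ are a basis of the module of polynomial null vectors of $K$. Hence $W=[W_1\ \ V]$ is unimodular and $KW=[I_a\ \ 0]$. In the same way, there is a unimodular $Z$ with last block row $V^\dagger$ such that $ZK^\dagger=[I_a\ \ 0]^T$. Therefore
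\[
\diag(Z,I_a)\,\widehat Q\,\diag(W,I_a)=
\begin{bmatrix}*&*&I_a\\ *&P&0\\\sigma I_a&0&0\end{bmatrix},
\]
which is unimodularly equivalent to $\diag(I_{2a},P)$. Since $\Sigma$ is constant, $\widehat Q$ is also unimodularly equivalent to $\diag(I_t,Q)$. Comparing Smith forms proves the first claim. If $M$ is structured, then so is $\widehat Q$, and the Schur complement of a principal block inherits the structure.
\end{proof}

\begin{remark}\label{rem:average}
Suppose that $\Gamma_0$ is a linear map with $V^\dagger\Gamma_0(P)V=P$ for all $P\in\PP_{n,d}$, and that its values have the block degrees of $M$ and a zero $(2,2)$ block. Then
\[
\Gamma(P):=\tfrac12\bigl(\Gamma_0(P)+\Gamma_0(P^\dagger)^\dagger\bigr)
\]
is a linear map with the same properties, and it preserves the structure. If $\Sigma$ is structured, the choice
\begin{equation}\label{eq:M}
M=\Gamma(P-V_2^\dagger\Sigma V_2)+\diag(0,\Sigma)
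\end{equation}
makes \eqref{eq:condensed} a structured template. It has degree at most two in the entries of $P$.
\end{remark}

\section{Condensed block Kronecker forms associated with even multiples of $\ell$}\label{sec:kronecker}

We first show the construction in the smallest case.

\begin{example}\label{ex:8}
Take the $\star$-symmetric structure, $d=8$, $\ell=2$, and set $(x,y)=(\lambda,1)$. The matrices
\[
K=\left[\begin{array}{cc|c}-1&0&\lambda\\0&\lambda^2&-1\end{array}\right]\otimes I_n,\qquad
V=\left[\begin{array}{cc|c}\lambda^3&1&\lambda^2\end{array}\right]^T\otimes I_n
\]
come from a dual pair with $n$ pivots. With $\Sigma=I_n$ and $M_{12}=0$, $M_{21}=0$, we need $V_1^TM_{11}V_1=P-\lambda^4I_n$. Put $T_j:=\lambda^2P_{j+2}+\lambda P_{j+1}+P_j$. Theorem \ref{thm:condensed} shows that
\[
\left[\begin{array}{cc|cc}
T_6&\frac12(T_3-\lambda I_n)&-I_n&0\\
\frac12(T_3-\lambda I_n)&T_0&0&\lambda^2I_n\\\hline
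-I_n&0&-\lambda^2I_n&\lambda I_n\\
0&\lambda^2I_n&\lambda I_n&-I_n
\end{array}\right]
\]
is a strong quadratification of every $P$ of grade $8$. It is symmetric or Hermitian whenever $P$ is.
\end{example}

In general, let $\ell$ be even and let $r=d/\ell\geq4$ be even. Define
\[
E=\{0,3\},\ g=2\quad\text{if }r=4;\qquad
E=\{0,2\}\cup\{5,7,\dots,r-1\},\ g=4\quad\text{if }r\geq6,
\]
and
\[
v_e=x^{em}y^{(r-1-e)m}\quad(e\in E),\qquad v_g=x^{gm}y^{(r-g)m}.
\]
Let $V_1$ have the blocks $v_eI_n$, $e\in E$, in decreasing order of $e$, and let $V_2=v_gI_n$. For each two consecutive elements $e<e'$ of $E\cup\{g\}$, write $v_{e'}/v_e=x^i/y^j$. Give $K$ a block row with $x^iI_n$ in column $e$, with $-y^jI_n$ in column $e'$, and with zeros elsewhere.

The nonzero entries of $K$ have degree $m$ in column $g$ and degree $\ell$ in the other columns, and $KV=0$. Deleting column $0$ or column $r-1$ leaves a permuted triangular matrix, whose determinant is, up to sign, a power of $y$ or of $x$, respectively. Moreover $v_0=y^k$, $v_{r-1}=x^k$ and $a=nr/2$. Thus $(K,V)$ is a dual pair with $n$ pivots.

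For odd $r\geq3$ and any $\ell$, the same recipe with $E=\{0,2,\dots,r-1\}$ and no index $g$ gives the usual block Kronecker pair of \cite{DPV,DHP}, which has no pivots.

\begin{definition}\label{def:kronecker}
A form \eqref{eq:condensed} built on one of these pairs is a \emph{condensed block Kronecker form}.
\end{definition}

For even $r$ we take $\Sigma=I_n$ if $\sigma=1$, and $\Sigma=\mathrm iI_n$ if $\star=*$ and $\sigma=-1$. For the skew type we assume that $n$ is even and take $\Sigma=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. In each case $\Sigma$ is structured and $\Sigma^{-1}=\pm\Sigma$.

\begin{theorem}\label{thm:explicit}
Let $\ell$ and $r=d/\ell$ be even, and let $n$ be even if the structure is of skew type. In each of the following cases, $M_{11}$ can be chosen so that
\begin{equation}\label{eq:explicit}
Q=\left[\begin{array}{c|c}M_{11}&K_1^\dagger\\\hline\sigma K_1&-\sigma K_2\Sigma^{-1}K_2^\dagger\end{array}\right]
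\end{equation}
is a structured template with the stated property.
\begin{enumerate}
\item[\rm(a)] If $r\geq8$, every block of every coefficient of $Q$ is a scalar multiple of $I_n$, of $\Sigma$, or of one $P_j$. For the (anti-)palindromic structures, this also holds if $r=6$ or $(r,\ell)=(4,2)$.
\item[\rm(b)] If $\ell=2$ and $r\in\{4,6\}$, the same holds after one coefficient $P_j$ is replaced by $P_j-\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:condensed}, we must solve $V_1^\dagger M_{11}V_1=P-v_g^\dagger v_g\Sigma$ in a structure-preserving way. Call \emph{slot} a triple $(e,e',\mu)$ with $e,e'\in E$ and $\mu$ a monomial of degree $\ell$. It stands for the coefficient of $\mu$ in the block $(e,e')$ of $M_{11}$. Its \emph{weight} is the integer $j$ for which $v_e^\dagger\mu v_{e'}=\pm x^jy^{d-j}$. The weights in the block $(e,e')$ are the integers in $[m\nu,m\nu+2m]$, where
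\[
\nu=r-1-e+e'\ \text{ for (anti-)palindromic structures},\qquad \nu=e+e'\ \text{ otherwise}.
\]
We have $v_g^\dagger v_g=x^{j_0}y^{d-j_0}$, with $j_0=rm$ in the first case and $j_0=2gm$ in the second.

For (a), we reserve a symmetric set of blocks that contains a slot of weight $j_0$, in such a way that the remaining blocks still contain all the weights $0,\dots,d$.
\begin{itemize}
\item If $\nu=e+e'$ and $r\geq8$, reserve $(2,5)$ and $(5,2)$. These have $\nu=7$, and $j_0=8m$. The remaining blocks give the values $\nu=0,2,4,5,7,9,10,12,\dots,2r-2$. Consecutive values differ by at most $2$.
\item If $\nu=r-1-e+e'$ and $r\geq6$, reserve $(0,0)$. The remaining blocks give $e'-e=0,\pm2,\pm3,\pm5,\dots,\pm(r-1)$. Again the gaps are at most $2$.
\item If $\nu=r-1-e+e'$ and $(r,\ell)=(4,2)$, reserve $(0,0)$. The remaining blocks give $\nu=0,3,6$, which suffices because $m=1$.
\end{itemize}
For each $j$, put $\pm P_j$ in one unreserved slot of weight $j$, with the sign of that slot. This defines a map $\Gamma_0$ as in Remark \ref{rem:average}. The map $P\mapsto\Gamma_0(P^\dagger)^\dagger$ also puts $\pm P_j$ in an unreserved slot of weight $j$. So each slot of the average $\Gamma(P)$ holds a multiple of a single coefficient.

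Next let $X_0$ have $\pm\Sigma$ in a reserved slot of weight $j_0$ and zeros elsewhere, so that $V_1^\dagger X_0V_1=v_g^\dagger v_g\Sigma$. Subtracting $\frac12(X_0+\sigma X_0^\dagger)$ from the $(1,1)$ block of $\Gamma(P)$ gives the required $M_{11}$.

For (b) we have $m=1$, and the values of $\nu$ run from $0$ to $2r-2$ with gaps at most $3$. Hence all weights occur. We define $\Gamma_0$ without reserving any block, and use \eqref{eq:M}.
\end{proof}

\begin{example}\label{ex:16}
With $T_j$ as in Example \ref{ex:8} and $I=I_n$, part (a) gives the following symmetric companion quadratification for grade $16$:
\[
\left[\begin{array}{cccc|cccc}
T_{14}&\frac\lambda2P_{13}&0&\frac12T_7&-I&0&0&0\\
\frac\lambda2P_{13}&T_{10}&-\frac\lambda2I&0&\lambda^2I&-I&0&0\\
0&-\frac\lambda2I&T_4&\frac\lambda2P_3&0&0&\lambda^2I&-I\\
\frac12T_7&0&\frac\lambda2P_3&T_0&0&0&0&\lambda^2I\\\hline
-I&\lambda^2I&0&0&0&0&0&0\\
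0&-I&0&0&0&-\lambda^2I&\lambda I&0\\
0&0&\lambda^2I&0&0&\lambda I&-I&0\\
0&0&-I&\lambda^2I&0&0&0&0
\end{array}\right].
\]
\end{example}

\section{Existence of structured templates for arbitrary size and grade}\label{sec:existence}

We now drop the assumption that $\ell$ divides $d$, and state the main result.

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $1\leq\ell<d$, and fix one of the structures of Section \ref{sec:intro}. A structured template of degree $\ell$ for $\PP_{n,d}$ exists if and only if all of the following conditions hold:
\begin{enumerate}
\item[\rm(a)] $N:=nd/\ell$ is an integer;
\item[\rm(b)] $d-\ell$ is even;
\item[\rm(c)] if the structure is of skew type, then $N-n$ is even;
\item[\rm(d)] if the structure is $T$-symmetric, then $N\neq n+1$.
\end{enumerate}
Every such template has size $N$. When one exists, it can be chosen of degree at most two in the entries of $P$.
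\end{theorem}

The proof occupies the next three subsections. Under (a) and (b) we have $(N-n)\ell=2nk$. If $N-n$ is odd, then $\ell$ is even and, by (c), the structure is not of skew type. In that case we may assume $\sigma=1$. Indeed, for $\star=*$, a template $Q$ for $\sigma=1$ gives the template $P\mapsto\mathrm i\,Q(-\mathrm iP)$ for $\sigma=-1$.

\subsection{Construction of templates with $N\geq n+2$}\label{sec:general}

\begin{lemma}\label{lem:onto}
Let $(K,V)$ be a dual pair and let $j\geq\ell$. Every $1\times n$ form of degree $k+j$ can be written as $X_1V_1+X_2V_2$, with $X_1$ of degree $j$ and $X_2$ of degree $j-m$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:division} applied to $K^T$, the kernel of $[X_1\ X_2]\mapsto X_1V_1+X_2V_2$ consists of the products $fK$ with $f$ a row of degree $j-\ell$. So the image has dimension
\[
(n+a)(j+1)-tm-a(j-\ell+1)=n(j+k+1),
\]
which is the dimension of the target.
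\end{proof}

Suppose first that $N-n=2s$, so that $s\ell=nk$. Theorem \ref{thm:zigzag} gives a dual pair without pivots. By Lemma \ref{lem:onto}, every $P$ equals $XV$ with $X$ of degree $k+\ell$, and $X^\dagger=M^\dagger V$ with $M$ of degree $\ell$. Hence $M\mapsto V^\dagger MV$ is onto, and Remark \ref{rem:average} applies to any linear right inverse. This case is a structured version of the construction in \cite[Section 5]{DPV}.

Suppose now that $N-n=2s+1$ with $s\geq1$, so that $(s-1)\ell+3m=nk$. Theorem \ref{thm:zigzag} gives a matrix $V_1$ of size $(n+s)\times n$ and degree $k$, together with a dual basis. This basis consists of $s-1$ rows $K'$ of degree $\ell$ and one row $K''$ of degree $3m$.

Write $K''=x^mB_1+y^mB_2$ with $B_1,B_2$ of degree $\ell$. Since $K''V_1=0$, there is a row $V_2$ of degree $k+m$ such that
\begin{equation}\label{eq:split}
B_1V_1=-y^mV_2,\qquad B_2V_1=x^mV_2 .
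\end{equation}
Set
\[
K=\left[\begin{array}{c|c}K'&0\\B_1&y^m\\B_2&-x^m\end{array}\right],\qquad V=\begin{bmatrix}V_1\\V_2\end{bmatrix}.
\]
Then $KV=0$. At a nonzero point $(x,y)$, the last column forces any left null vector of $K$ to be of the form $[f\ \ \theta x^m\ \ \theta y^m]$. It follows that $fK'+\theta K''=0$, so the vector is zero. Thus $(K,V)$ is a dual pair with one pivot.

Let $P\in\PP_{n,d}$. By Lemma \ref{lem:onto}, $P=XV_1+YV_2$, with $X$ of degree $k+\ell$ and $Y$ of degree $k+m$. As $V_1^\dagger(0,1)$ has full row rank, $V_1^\dagger(\lambda,1)$ is right invertible modulo $\lambda^m$. Therefore $Y=V_1^\dagger M_{12}+x^mY'$, with $M_{12}$ of degree $m$ and $Y'$ of degree $k$. By \eqref{eq:split},
\[
P=(X+Y'B_2)V_1+V_1^\dagger M_{12}V_2 .
\]
Lemma \ref{lem:onto}, applied with $j=\ell$ to the rows of $(X+Y'B_2)^\dagger$, gives $X+Y'B_2=V_1^\dagger M_{11}+V_2^\dagger M_{21}$. So every $P$ equals $V^\dagger MV$ for some $M$ with zero $(2,2)$ block. Remark \ref{rem:average}, with $\Sigma=1$, now provides the template.

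\subsection{Construction of templates with $N=n+1$}\label{sec:one}

Here $m=nk$ and $\sigma=1$, and the structure is not $T$-symmetric. So there are independent linear forms $x',y'$ that are interchanged by $\dagger$. We take $x,y$ in the palindromic case, $y\pm x$ in the even case, and $y\pm\mathrm ix$ in the Hermitian case.

Put $z=x'/y'$, so that $z^\dagger=z^{-1}$. The Laurent polynomial $\widetilde P=P/(x'y')^{m+k}$ has exponents between $-(m+k)$ and $m+k$. Let $A$ be the $n\times n$ upper triangular matrix with $A_{ji}=z^{(j-i)k}$ for $j\leq i$, and let $W_1,\dots,W_n$ be the rows of $\widetilde PA$. Define
\[
\rho=\sum_{j=1}^nz^{-jk}W_j,\qquad
\beta(P)=\begin{bmatrix}z^{-k}&z^{-2k}&\cdots&z^{-nk}\end{bmatrix}+\rho_+,\qquad
\gamma(P)=\beta(P^\dagger)^\dagger,
\]
where $\rho_+$ is the part of $\rho$ with positive exponents. Finally, let
\begin{equation}\label{eq:one}
\widetilde Q(P)=\begin{bmatrix}A^\dagger\widetilde PA-\gamma\beta&\gamma\\\beta&-1\end{bmatrix}.
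\end{equation}
For $n=1$ and $d=4$, this is a variant of the palindromic quadratization in \cite{HLS}.

\begin{prop}\label{prop:one}
The map $Q(P)=(x'y')^m\widetilde Q(P)$ is a structured template of degree $\ell$.
\end{prop}
\begin{proof}
By construction $\widetilde Q(P)^\dagger=\widetilde Q(P^\dagger)$, so the structure is preserved. Eliminating the entry $-1$ shows that $\widetilde Q$ is locally equivalent to $\diag(\widetilde P,1)$ at every $z\neq0,\infty$.

We claim that $z^{-m}\widetilde Q$ has no pole at $z=\infty$ and is locally equivalent there to $\diag(z^{-m-k}\widetilde P,1)$. The claim for $P^\dagger$ gives the corresponding statement at $z=0$. Together these show that $Q$ is a form of degree $\ell$ with the nullity and elementary divisors of $P$.

In what follows, $O(\cdot)$ refers to the order at $z=\infty$. Give the last row of \eqref{eq:one} the index $0$. For $0\leq i\leq n$, row $i$ is $[R_i-\gamma_i\beta\ \ \ \gamma_i]$, where
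\[
R_i=\sum_{j=1}^{i}z^{(i-j)k}W_j,\qquad \gamma_0=-1,\qquad \gamma_i=z^{ik}+O(z^{-1})\quad(i\geq1).
\]
We have $R_n=z^m\rho$, $\beta=O(z^m)$ and $\rho-\beta=O(1)$. Hence row $n$ is $O(z^m)$, and $z^{-m}\gamma_n$ is invertible at $\infty$.

Put $\theta_i=\gamma_i\gamma_n^{-1}$, so that $\theta_i=O(1)$ and $z^m\theta_i=\gamma_i+O(z^{-1})$. For $i<n$, subtracting $\theta_i$ times row $n$ from row $i$ leaves $[R_i-\theta_iR_n\ \ \ 0]$. We can write
\[
z^k(R_i-\theta_iR_n)=\sum_{j=1}^nL_{ij}W_j,\qquad
L_{ij}=\begin{cases}z^{(1-j)k}(z^{ik}-z^m\theta_i),&j\leq i,\\-z^{(1-j)k}z^m\theta_i,&j>i.\end{cases}
\]
Thus $L_{i,i+1}=\pm1+O(z^{-1})$, and all other $L_{ij}$ are $O(z^{-1})$. So the matrices $L$ and $A$ are both invertible at $\infty$. We have reduced $z^{-m}\widetilde Q$, by row operations invertible at $\infty$, to
\[
\begin{bmatrix}L\,(z^{-m-k}\widetilde P)\,A&0\\O(1)&z^{-m}\gamma_n\end{bmatrix}.
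\]
This proves the claim.
\end{proof}

Since $\beta$ and $\gamma$ are affine in $P$, this template has degree at most two in the entries of $P$. The sufficiency part of Theorem \ref{thm:main} is proved.

\subsection{Necessity of the conditions}\label{sec:necessity}

Let $Q$ be a structured template of size $N$. We may assume that $\FF=\overline\FF$. For regular $P$, the forms $\det Q(P)$ and $\det P$ have the same zeros with the same multiplicities. Hence $N\ell=nd$, which is (a).

The form $Q_0:=Q(0)$ is structured and has rank $N-n$ at every nonzero point. One of the points $(0,1)$, $(1,1)$ is fixed by $\tau$. For the skew type, the value of $Q_0$ at that point is a skew-symmetric matrix, so its rank is even. This is (c). Condition (b) follows from the next lemma.

\begin{lemma}\label{lem:rigid}
There is a constant $c\neq0$ such that $\det Q(P)=c\det P$ for all $P$. Moreover, every minimal index of $Q_0$ equals $(d-\ell)/2$.
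\end{lemma}
\begin{proof}
The two determinants are proportional for regular $P$, so $\det Q(P)=c(P)\det P$ for a rational function $c$. The coefficients of $\det P$ include $\det P_0$ and $\det P_d$, which are coprime polynomials in the entries of $P$. Hence $c$ is a polynomial. It can vanish only at singular $P$, so any irreducible factor of $c$ would divide both $\det P_0$ and $\det P_d$. Thus $c$ is a nonzero constant.

Let the columns of $V$ be a homogenized right minimal basis of $Q_0$, with degrees $\epsilon_1,\dots,\epsilon_n$. The rows of $V^\dagger$ are then a left minimal basis. Theorem \ref{thm:index} gives $2\sum_i\epsilon_i=(N-n)\ell$, that is,
\begin{equation}\label{eq:sum}
\sum_{i=1}^n(\ell+2\epsilon_i)=nd .
\end{equation}

Let $Q_1(P)$ be the part of $Q(P)$ that is linear in $P$, and put $\Phi(P)=V^\dagger Q_1(P)V$. Fix a nonzero point $\zeta$. Complete $V(\zeta)$ and $V^\dagger(\zeta)$ to nonsingular matrices, and compare the coefficients of $s^n$ in $\det Q(sP)(\zeta)=cs^n\det P(\zeta)$. This gives
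\[
\det\Phi(P)(\zeta)=c_\zeta\det P(\zeta),\qquad c_\zeta\neq0 .
\]
If $\Phi(H)(\zeta)=0$, then $\det(P(\zeta)+H(\zeta))=\det P(\zeta)$ for all $P$, and so $H(\zeta)=0$. Thus the kernel of $H\mapsto\Phi(H)(\zeta)$, which has codimension at most $n^2$, lies in the kernel of $H\mapsto H(\zeta)$, which has codimension $n^2$. The two kernels therefore coincide, and the first map is onto $\FF^{n\times n}$.

In particular, no diagonal entry $\Phi_{ii}$ is the zero map. The space $\PP_{n,d}$ is spanned by the products $fC$, where $C$ is a constant matrix and $f$ is a scalar form with $d$ distinct zeros. Choose one with $\Phi_{ii}(fC)\neq0$. This form has degree $\ell+2\epsilon_i$ and vanishes at the zeros of $f$, so $\ell+2\epsilon_i\geq d$. By \eqref{eq:sum}, equality holds for every $i$.
\end{proof}

Condition (d) has a different origin, which is unique factorization in the coefficients of $P$.

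\begin{prop}\label{prop:pell}
If $\ell<d$, no $T$-symmetric template has size $n+1$.
\end{prop}
\begin{proof}
Suppose that $Q$ is one. Let $\mathcal A=\FF[p_0,\dots,p_d,\lambda]$ and $p=\sum_jp_j\lambda^j$. Let $S$ be the symmetric matrix over $\mathcal A$ obtained from $Q(\diag(p,0,\dots,0))$ at $(x,y)=(\lambda,1)$. For all values of $p_0,\dots,p_d$, the matrix $S$ is unimodularly equivalent to $\diag(1,p,0,\dots,0)$. So $S$ has rank $2$ at the points of $\FF^{d+2}$ where $p\neq0$, and rank $1$ at the other points.

The matrix of $2\times2$ minors of $S$ is symmetric of rank one. It therefore equals $h\,\omega\omega^T$, where $h\in\mathcal A$ and the entries of the vector $\omega$ have no common factor. The polynomial $p$ is irreducible and divides all these minors, and $h$ vanishes only where $p$ does. Hence $h$ is a constant multiple of $p^j$ for some $j\geq1$. Specializing to $p=\lambda$ shows that $j=1$.

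It follows that the quadratic form $\xi^TS\xi$ has rank two and discriminant $p$ modulo squares. It is irreducible over the fraction field of $\mathcal A$, and it splits into two conjugate linear factors after adjoining $w=\sqrt p$. Eliminating $p_0$ shows that
\[
\mathcal A[w]=\FF[p_1,\dots,p_d,\lambda,w]
\]
is again a polynomial ring. By Gauss's lemma,
\[
\xi^TS\xi=c'\,\bigl((f+wg)^T\xi\bigr)\bigl((f-wg)^T\xi\bigr),
\]
where $f$ and $g\neq0$ are vectors over $\mathcal A$, and $c'\in\mathcal A[w]$. Since $S$ vanishes at no point, $c'$ is a nonzero constant.

Choose $i$ with $g_i\neq0$. Then $S_{ii}=c'(f_i^2-pg_i^2)$. The leading coefficients in $\lambda$ of the two terms cannot cancel, because $p_d$ is not a square in $\FF(p_0,\dots,p_d)$. So $S_{ii}$ has degree at least $d>\ell$ in $\lambda$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Consequences for quadratifications and companion forms}

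Taking $\ell=2$ in Theorem \ref{thm:main} gives the following result.

\begin{corollary}\label{cor:quadratic}
Let $d\geq4$ be even. A structured template of degree $2$ for $\PP_{n,d}$ exists in all cases except the following two:
\begin{enumerate}
\item[\rm(a)] the structure is of skew type, $n$ is odd, and $4$ divides $d$;
\item[\rm(b)] the structure is $T$-symmetric, $n=1$, and $d=4$.
\end{enumerate}
\end{corollary}

We can now return to (Q1) and (Q2).

\begin{corollary}\label{cor:uniform}
Let $r=d/\ell$ be an even integer.
\begin{enumerate}
\item[\rm(a)] A structured generalized companion $\ell$-ification exists if and only if $\ell$ is even, the structure is not of skew type, and $r\geq4$ in the $T$-symmetric case.
\item[\rm(b)] Assume that $r\notin\{4,6\}$. A structured companion $\ell$-ification exists if and only if $\ell$ is even, the structure is not of skew type, and $r\geq8$.
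\end{enumerate}
\end{corollary}
\begin{proof}
The conditions in (a) are those of Theorem \ref{thm:main} for $n=1$, so they are necessary. Conversely, the scalar templates built above extend to block formulas. For $r\geq4$, take the Kronecker product of the scalar pair of Section \ref{sec:general} with $I_n$, use $\Sigma=I_n$, and replace the scalar coefficients in the linear map $\Gamma_0$ by the matrices $P_j$. For $r=2$, read the case $n=1$ of \eqref{eq:one} blockwise, with $A=I$ and $\beta=z^{-m}I+(z^{-m}\widetilde P)_+$. The proof of Proposition \ref{prop:one} applies as written.

In (b), existence is Theorem \ref{thm:explicit}(a), and it only remains to exclude $r=2$. For $n=1$, a companion form would be a $2\times2$ template $Q_0+Q_1(p)$ with $Q_1$ linear in $p$. Lemma \ref{lem:rigid} gives $\det Q_1(p)=0$ and $\tr(\adj(Q_0)Q_1(p))=cp$. It also shows that $\adj Q_0$ is a constant multiple of $VV^\dagger$, with $V$ of degree $m\geq1$. Hence $V^\dagger Q_1(p)V$ is a fixed nonzero multiple of $p$.

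The nonzero matrices in a linear space of singular $2\times2$ matrices share either their row space or their column space. So either $Q_1(p)=f(p)\chi^T$ for all $p$, or $Q_1(p)=\chi f(p)^T$ for all $p$. Here $\chi$ is a fixed vector of coprime forms and $f(p)$ is polynomial. Then $\chi^TV$ or $V^\dagger\chi$ is a form of positive degree that divides every $p$, which is impossible.
\end{proof}

\section{Recovery of eigenvectors, minimal bases, and minimal indices}\label{sec:recovery}

We treat right null vectors only. The left ones are obtained from $\sigma Q^\dagger$, which is the condensed form associated with $\sigma M^\dagger$.

\begin{theorem}\label{thm:recovery}
Let $Q$ be a condensed minimal bases form \eqref{eq:condensed}, and let $P=V^\dagger MV$.
\begin{enumerate}
\item[\rm(a)] At each nonzero point $\zeta$, there is an isomorphism from $\ker P(\zeta)$ onto $\ker Q(\zeta)$ of the form $u\mapsto\left[\begin{smallmatrix}V_1(\zeta)u\\ *\end{smallmatrix}\right]$.
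\item[\rm(b)] Every right minimal basis of $Q$ consists of vectors $\left[\begin{smallmatrix}V_1u_i\\ *\end{smallmatrix}\right]$, where the $u_i$ are a right minimal basis of $P$.
\item[\rm(c)] The right minimal indices of $Q$ are those of $P$ increased by $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
A vector $(f_1,w)$ is annihilated by $Q$ if and only if $(f_1,f_2,w)$ is annihilated by $\widehat Q$, where $f_2=-\Sigma^{-1}(M_{21}f_1+K_2^\dagger w)$. With $f=(f_1,f_2)$, this means that $Kf=0$ and $Mf=-K^\dagger w$. The first equation says that $f=Vu$ for a unique $u$. The second is then solvable if and only if $V^\dagger MVu=0$, and its solution $w$ is unique. This argument is valid at any nonzero point, which proves (a).

It is also valid over $\FF(x,y)$. Lemma \ref{lem:division}, applied to $V$ and to $K^\dagger$, shows that $(f_1,w)$ is a form of degree $j$ exactly when $u$ is a form of degree $j-k$. So the graded modules of polynomial null vectors of $P$ and $Q$ are isomorphic, with a shift of $k$. Minimal bases are the dehomogenized homogeneous bases of these modules, and (b) and (c) follow.
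\end{proof}

For a condensed block Kronecker form, the first and last blocks of $V_1$ are $x^kI_n$ and $y^kI_n$. Thus minimal bases and eigenvectors for finite eigenvalues are read from block number $\lceil r/2\rceil$, and eigenvectors for $\infty$ are read from the first block.

\section{Global structured backward errors}\label{sec:backward}

In this section $\FF=\mathbb R$ or $\mathbb C$. Global backward error bounds are known for block Kronecker pencils \cite{DLPV,DPVback}. Van Dooren and Dopico \cite[Section 9]{VD} prove one for the unstructured $\ell$-ifications of \cite{DDV}, and discuss the question of extending it to block minimal bases $\ell$-ifications. The analysis for pencils restores the zero block by constant transformations. We use instead one Schur complement inside the unit circle and another outside it, and join them by a Wiener--Hopf factorization.

Let $\WW$ denote the matrix functions $X(z)=\sum_{j\in\mathbb Z}X_jz^j$ on the unit circle with $\|X\|:=\sum_j\|X_j\|_2<\infty$. This norm is submultiplicative. Let $\WW_+$ and $\WW_-$ consist of the functions with only nonnegative and only nonpositive exponents, respectively. Unless stated otherwise, a function of $(x,y)$ is regarded as an element of $\WW$ by setting $(x,y)=(z,1)$.

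\begin{theorem}\label{thm:backward}
There are absolute constants $c,C>0$ with the following property. Let $Q$ be a condensed block Kronecker form, with $r=d/\ell\geq3$ even or odd, built from a structured $M$. Put $P=V^\dagger MV$ and $\kappa=r^2(1+\|M\|)$. Let $\Delta Q$ be a structured form of degree $\ell$ with $\|\Delta Q\|\leq c\kappa^{-2}$. Then $Q+\Delta Q$ is a strong $\ell$-ification of a structured $P+\Delta P\in\PP_{n,d}$ such that
\[
\|\Delta P\|\leq C\kappa^2(1+\|P\|)\,\|\Delta Q\| .
\]
Moreover, the minimal indices of $Q+\Delta Q$ are those of $P+\Delta P$ increased by $k$.
\end{theorem}
\begin{proof}
Put $Q'=Q+\Delta Q$ and $\eta=\kappa^2\|\Delta Q\|$. All constants implied by $O(\cdot)$ are absolute, and all the operations below preserve real coefficients.

\emph{Step 1: two Schur complements.} Let $c_+$ be $y^{-k}$ times the block row that selects the position of $y^kI_n$ in $V_1$. Let $c_-$ be $x^{-k}$ times the block row that selects the position of $x^kI_n$. We pad these rows with zeros as needed, so that $c_\pm V=I_n$. Put $b_\pm=c_\mp^\dagger$ for the (anti-)palindromic structures, and $b_\pm=c_\pm^\dagger$ otherwise. Then $V^\dagger b_\pm=I_n$. Consider
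\[
\mathcal B_\pm=\begin{bmatrix}Q'&b_\pm\\c_\pm&0\end{bmatrix},\qquad
\mathcal B_\pm^{-1}=\begin{bmatrix}*&H_\pm\\G_\pm&-S_\pm\end{bmatrix}.
\]
We check that these inverses exist. For $\Delta Q=0$, the matrix $\mathcal B_\pm$ is the Schur complement of $\Sigma$ in
\[
\begin{bmatrix}M&F\\D&0\end{bmatrix},\qquad D=\begin{bmatrix}\sigma K\\c_\pm\end{bmatrix},\qquad F=\begin{bmatrix}K^\dagger&b_\pm\end{bmatrix}.
\]
The square matrices $D$ and $F$ are bidiagonal up to permutations, with signed monomial entries. By back substitution, each of their inverses is a sum of $O(r)$ terms $z^jX_j$ in which $X_j$ is a signed partial permutation matrix. The last block column of $D^{-1}$ is $V$, and the last block row of $F^{-1}$ is $V^\dagger$. Now $\mathcal B_\pm^{-1}$ is a submatrix of
\[
\begin{bmatrix}0&D^{-1}\\F^{-1}&-F^{-1}MD^{-1}\end{bmatrix}.
\]
So, for $\Delta Q=0$, we have $\|\mathcal B_\pm^{-1}\|=O(\kappa)$ and
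\begin{equation}\label{eq:unperturbed}
S_\pm=P,\qquad H_\pm=\begin{bmatrix}V_1\\ *\end{bmatrix},\qquad G_\pm=\begin{bmatrix}V_1^\dagger& *\end{bmatrix}.
\end{equation}
Still for $\Delta Q=0$, the matrix $\mathcal B_+(z,1)$ is unimodular in $z$, and $\mathcal B_-(1,z^{-1})$ is unimodular in $z^{-1}$. Passing from $(z,1)$ to $(1,z^{-1})$ multiplies each of the four blocks of $\mathcal B_-^{-1}$ by a power of $z$, so the bound $O(\kappa)$ persists.

For small $c$, a Neumann series shows that the perturbed matrices $\mathcal B_+(z,1)$ and $\mathcal B_-(1,z^{-1})$ are invertible in $\WW_+$ and $\WW_-$, respectively. It also shows that $S_\pm,H_\pm,G_\pm$ differ from \eqref{eq:unperturbed} by $O(\eta)$. These matrices are rational and homogeneous of degrees $d,k,k$, so
\[
S_+,\ H_+\in\WW_+,\qquad z^{-d}S_-,\ z^{-k}H_-\in\WW_- .
\]
In the respective charts, $S_\pm$ is, up to sign, a Schur complement in $Q'$. Hence $Q'$ is locally equivalent to $\diag(I,S_+)$ at every point with $|z|\leq1$, and to $\diag(I,S_-)$ at every point with $|z|\geq1$, including $\infty$.

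\emph{Step 2: comparison on the circle.} The blocks of $\mathcal B_\pm^{-1}$ are characterized by
\begin{equation}\label{eq:sided}
Q'H_\pm=b_\pm S_\pm,\quad c_\pm H_\pm=I;\qquad G_\pm Q'=S_\pm c_\pm,\quad G_\pm b_\pm=I .
\end{equation}
The matrices
\[
R_1=c_+H_-,\qquad R_2=c_-H_+,\qquad L_1=G_+b_-,\qquad L_2=G_-b_+
\]
are homogeneous of degree zero, and by \eqref{eq:unperturbed} they equal $I+O(\eta)$. Computing $G_\pm Q'H_\mp$ in two ways gives $S_+R_1=L_1S_-$ and $S_-R_2=L_2S_+$. Therefore $S_+R_1R_2=L_1L_2S_+$. Using the binomial series, define
\[
R=(R_1R_2)^{-1/2}R_1,\qquad L=(L_1L_2)^{-1/2}L_1 .
\]
Then $S_+R=LS_-$.

We factor $R$ by the classical argument for functions close to the identity \cite{CG}. Let $\Pi$ be the projection onto strictly negative exponents. The equation $X=-\Pi\bigl((R-I)(I+X)\bigr)$ has a solution of norm $O(\eta)$, by contraction. Put $U_-=I+X$ and $U_+=RU_-$. Then
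\[
R=U_+U_-^{-1},\qquad U_\pm=I+O(\eta),
\]
and $U_\pm$ is invertible in $\WW_\pm$. Since $R$ is holomorphic near the circle, the identity $U_+=RU_-$ and Morera's theorem continue both factors holomorphically across it.

\emph{Step 3: the perturbed polynomial.} Suppose first that $b_\pm=c_\pm^\dagger$, in which case $\dagger$ preserves $\WW_+$ and $\WW_-$. Applying $\dagger$ to \eqref{eq:sided} gives $G_\pm=H_\pm^\dagger$ and $S_\pm^\dagger=\sigma S_\pm$. So $R_1^\dagger=L_2$ and $R_2^\dagger=L_1$, whence $R^\dagger=L^{-1}$. The relation $S_+R=LS_-$ becomes
\[
P':=U_+^\dagger S_+U_+=U_-^\dagger S_-U_- .
\]
In the (anti-)palindromic case, $\dagger$ interchanges $\WW_+$ and $\WW_-$ on functions of degree zero. Now $G_\mp=H_\pm^\dagger$ and $S_\pm^\dagger=\sigma S_\mp$. So $R_i^\dagger=L_i$, whence $R^\dagger=L$. The relation becomes
\[
P':=U_-^\dagger S_+U_+=U_+^\dagger S_-U_- .
\]
In both cases $P'$ is structured and lies in $\WW_+\cap z^d\WW_-$, so $P'\in\PP_{n,d}$. Also $\|P'-P\|=O(\eta(1+\|P\|))$. Local Smith forms are invariant under holomorphic equivalence. By Step 1, $Q'$ and $P'$ therefore have the same nullity and the same elementary divisors at every point. Thus $Q'$ is a strong $\ell$-ification of $P'$.

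\emph{Step 4: minimal indices.} Let $\xi\in\WW$ satisfy $Q'\xi=0$, and put $\xi_\pm=c_\pm\xi$. Applying $\mathcal B_\pm^{-1}$ gives $\xi=H_\pm\xi_\pm$ and $S_\pm\xi_\pm=0$. Hence $\xi_+=R_1\xi_-$ and $\xi_-=R_2\xi_+$, which imply $R\xi_-=\xi_+$. So
\[
u:=U_+^{-1}\xi_+=U_-^{-1}\xi_-
\]
satisfies $P'u=0$ and $\xi=H_+U_+u=H_-U_-u$. Every null vector $u\in\WW$ of $P'$ arises in this way, from $\xi=H_+U_+u$.

These formulas show that $\xi\in\WW_+\cap z^j\WW_-$ if and only if $u\in\WW_+\cap z^{j-k}\WW_-$. So, for every $j$, the polynomial null vectors of $Q'$ of degree at most $j$ correspond linearly and bijectively to those of $P'$ of degree at most $j-k$. This gives the shift of the right minimal indices. The left ones coincide with the right ones by the structure.
\end{proof}

\begin{remark}
The forms constructed in Theorem \ref{thm:explicit} satisfy $\|M\|\leq\|P\|+2$. If $P$ is scaled so that $\|P\|=1$, then $\|Q\|=O(1)$, and the bound reads $\|\Delta P\|=O(r^4)\,\|\Delta Q\|$, independently of $n$ and $\ell$. We do not claim that the exponent is optimal.
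\end{remark}

\section{Conclusions}\label{sec:conclusions}

Theorem \ref{thm:main} decides, in characteristic not two and for every size, grade and structure listed in Section \ref{sec:intro}, whether a polynomial formula can lower the grade to $\ell$ while preserving the structure. In even degree the best possible target is a quadratic, and it is attained in all cases except the two of Corollary \ref{cor:quadratic}. For grades $8,12,16,\dots$, with $n$ even for the skew type, the condensed block Kronecker forms attain it explicitly. They need no nonsingular coefficient, and they come with simple recovery rules and a global structured backward error bound.

One case of (Q2) is not settled here. For even $\ell$, $d/\ell\in\{4,6\}$ and a structure not of skew type, structured generalized companion $\ell$-ifications always exist, and for $\ell=2$ they require at most one diagonal shift of one coefficient. Apart from the palindromic cases in Theorem \ref{thm:explicit}(a), we do not know whether all arithmetic on the coefficients can be removed for these two ratios.

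\end{document}
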